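\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\LB}{\mathcal{L}_B}
\newcommand{\LC}{\mathcal{L}_C}
\newcommand{\Lmu}{\mathcal{L}_\mu}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf The Price of Frequency Restoration in Power Networks\\ Under Noisy Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measurement noise can make the resistive losses under distributed averaging proportional-integral (DAPI) frequency control grow faster than the network. We ask what these losses buy, and whether another controller could buy it more cheaply. For linearized swing dynamics with a uniform conductance-to-susceptance ratio, we weigh the losses $J$ against the integrated squared frequency deviation $F$ that follows load steps. We prove that every controller that measures only frequency obeys $JF\ge c\,(\sum_i\lambda_i^{-1/2})^2$, where $\lambda_i$ are the nonzero Laplacian eigenvalues and $c$ is explicit. For identical generators we determine the Pareto frontier exactly, and show that DAPI approaches every point of it. The optimal communication Laplacian acts on slow modes as the square root of the physical one. If weighted degrees are bounded, $O(n)$ links among the $n$ nodes suffice for any fixed relative accuracy. On two-dimensional tori, this keeps both metrics bounded per node with bounded gains. No spatially invariant linear controller of bounded order and range does so, even if it is retuned as the network grows.
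\end{abstract}

\section{Introduction}
Secondary control returns the frequency of a power network to its nominal value after a change in load. As generation becomes more dispersed, there is interest in doing so without a central coordinator. A standard proposal is the \emph{distributed averaging proportional-integral (DAPI)} controller \cite{SimpsonPorco2013,Andreasson2014}, in which each generator integrates its own frequency error and averages the result over a communication graph. It is usually compared with \emph{centralized averaging PI (CAPI)} control, which broadcasts a single integral state.

One line of research makes this comparison through the resistive losses caused by fluctuating power flows \cite{Tegling2015}. With exact measurements, DAPI has the smaller losses \cite{Tegling2016}. Flamme, Tegling and Sandberg \cite{Flamme2017} found that measurement noise can reverse this. When communication follows the power lines, the per-node losses of DAPI grow as $n$ and $\log n$ on one- and two-dimensional lattices with $n$ nodes, while those of CAPI stay bounded. The follow-up \cite{Tegling2019} removes the growth by letting gains or neighborhoods scale with $n$. These remedies return the performance scaling of proportional control, and that paper concludes that scalable integral control on lattices needs centralization or very high connectivity.

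A second line studies design within a chosen family of controllers. Examples are the trade-off between steady-state error and noise rejection for leaky integrators \cite{Weitenberg2019}, the tuning of droop and dynamic droop against noise \cite{Jiang2021}, and the numerical design of DAPI communication graphs \cite{Wu2016}.

The comparison in \cite{Flamme2017} raises a question that these works leave open. CAPI avoids noise-induced losses because it ignores frequency differences between nodes, and for the same reason it does nothing to remove them. \emph{Are the losses of DAPI a defect of that controller, or the price that any controller must pay for restoring the frequency quickly everywhere?}

We answer this question for the model of \cite{Flamme2017}, in which only frequency is measured and all lines have the same conductance-to-susceptance ratio. Part of the price is unavoidable: the product of the losses and the integrated squared frequency deviation has a lower bound that holds for all controllers. However, this bound is governed by $\sum_i\lambda_i^{-1/2}$, rather than by the Kirchhoff sum $\sum_i\lambda_i^{-1}$ found in \cite{Flamme2017}. For identical generators, the remaining gap is closed by the choice of communication layer and integral gain. Every controller is then matched in both metrics, to any relative accuracy, by a DAPI controller. If weighted degrees are bounded, this DAPI controller needs only a bounded average number of links per node. In particular, two-dimensional tori need neither centralization, growing gains nor a dense communication graph. We also prove that on one- and two-dimensional tori the optimal scaling is out of reach for spatially invariant linear controllers of bounded order and range.

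Several ingredients have precedents. Explicit optimal filters and controllers for passive physical networks appear in \cite{Sandberg2014,Pates2022}. Square roots of Laplacians arise in linear-quadratic consensus \cite{Cao2010}. Spectral sparsification \cite{BSS2012} was applied to consensus networks in \cite{Siami2017}. In our setting the sparsified Laplacian need not commute with the physical one, and its effect has to be bounded without a modal decomposition.

Section~\ref{sec:setup} describes the model and the two metrics. Section~\ref{sec:tradeoff} derives the frontier and shows that DAPI approaches it. Scalability is treated in Section~\ref{sec:scalability}, and Section~\ref{sec:conclusions} concludes. The appendix extends the lower bound to nonlinear and time-varying controllers, with the frequency metric taken in the sense of mean linear response.

\section{Problem Setup}
\label{sec:setup}
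We use the plant and noise model of \cite{Flamme2017}, but enlarge the class of controllers and add a second metric.

\subsection{Definitions}
The power network is a connected undirected graph on $n\ge2$ nodes. Its Laplacians weighted by line susceptances and conductances are $\LB$ and $\mathcal{L}_G$. The eigenvalues of $\LB$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with real orthonormal eigenvectors $v_1=\mathbf 1/\sqrt n,v_2,\dots,v_n$. Recall that $\lambda_n$ is at most twice the largest weighted degree.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\Fr$ for the Euclidean, spectral and Frobenius norms. For a function of time, $\|G\|_2^2=\int\|G(t)\|_\Fr^2\,dt$. The same symbol denotes the $\mathcal H_2$ norm of its Laplace transform. The relation $a\sim b$ means that $a/b$ lies between positive constants that do not depend on the network size.

\subsection{Droop controlled network and noise model}
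The phase angles $\theta$ and frequency deviations $\omega=\dot\theta$ obey
\begin{equation}
\label{eq:plant}
T\ddot\theta+\dot\theta+K\LB\theta=P+u,\qquad \hat\omega=\omega+\eta .
\end{equation}
Here $T=\diag\{\tau_i\}$ and $K=\diag\{k_i\}$ contain positive time constants and droop gains, $u$ is the secondary control input, and $\hat\omega$ is the measurement. The power injection $P$ and the measurement error $\eta$ are independent white noises with intensities $I$ and $\varepsilon^2I$, where $\varepsilon>0$. We abbreviate
\[
p:=1+\varepsilon^{-2}.
\]

\subsection{Secondary frequency control}
In the main text, a \emph{controller} is any causal linear time-invariant map from $\hat\omega$ to $u$ for which the closed loop is well posed and, starting from rest,
\[
\theta=\Theta_P*P+\Theta_\eta*\eta
\]
with locally square-integrable impulse responses $\Theta_P,\Theta_\eta$. It may be centralized, of any order, and designed with full knowledge of the plant.

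The DAPI controller is
\begin{equation}
\label{eq:dapi}
u=\Omega,\qquad q\dot\Omega=-\hat\omega-\LC\Omega,
\end{equation}
where $q>0$ and $\LC$ is the Laplacian of a connected undirected communication graph with positive weights. At equilibrium $\LC\Omega=0$, so the generators share the load equally. The analysis in \cite{Flamme2017} takes $\LC=\gamma\LB$, whereas we leave $\LC$ free. The CAPI controller is $u=\Omega\mathbf 1$ with $q\dot\Omega=-\mathbf 1^\top\hat\omega/n$.

\subsection{Performance metrics}
The first metric is the expected resistive loss \cite{Tegling2015,Flamme2017},
\[
J:=\lim_{t\to\infty}\E\{\theta^\top\mathcal L_G\theta\}
=\|\mathcal L_G^{1/2}\Theta_P\|_2^2+\varepsilon^2\|\mathcal L_G^{1/2}\Theta_\eta\|_2^2 .
\]
The second measures how well the controller does its job. Let $\omega^{(j)}$ be the mean frequency response to a unit step in $P_j$. It equals the $j$th column of $\Theta_P$. The \emph{frequency error} is
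\[
F:=\sum_{j=1}^n\int_0^\infty|\omega^{(j)}(t)|^2dt=\|\Theta_P\|_2^2 .
\]
This is the classical integral square error, and it is closely related to the synchronization cost of \cite{Paganini2020}. A steady-state frequency offset makes it infinite. We allow both metrics to take the value $+\infty$.

\section{The Trade-off Between Losses and Frequency Restoration}
\label{sec:tradeoff}
In this section we determine which pairs $(J,F)$ can be achieved. We use two of the assumptions made in \cite{Flamme2017}.

\begin{assumption}[Line ratios]
\label{as:lines}
$\mathcal L_G=\alpha\LB$ for some $\alpha>0$.
\end{assumption}
\begin{assumption}[Identical generators]
\label{as:gen}
$T=\tau I$ and $K=kI$.
\end{assumption}

The lower bound needs only Assumption~\ref{as:lines}, and there we set $k:=\max_ik_i$. For a weight $\mu\ge0$, define
\begin{equation}
\label{eq:kappa}
\kappa_\mu(\lambda):=\sqrt{p+\frac{\mu}{\alpha\varepsilon^2\lambda}}-1,\qquad \kappa_i:=\kappa_\mu(\lambda_i),
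\end{equation}
and
\[
J_\mu:=\frac{\alpha}{2k}\sum_{i=2}^n\frac{1+\varepsilon^2\kappa_i^2}{1+\kappa_i},\quad
F_\mu:=\frac1{2k}\sum_{i=2}^n\frac1{\lambda_i(1+\kappa_i)} .
\]

\begin{theorem}[Limits for all controllers]
\label{thm:lower}
Under Assumption~\ref{as:lines}, every controller with finite $J$ and $F$ satisfies
\begin{equation}
\label{eq:product}
JF\ge\frac{\alpha}{4k^2}\,\frac{\varepsilon^2}{1+\varepsilon^2}\Big(\sum_{i=2}^n\frac1{\sqrt{\lambda_i}}\Big)^{2}.
\end{equation}
Moreover, there is a $\mu\ge0$ such that $J\ge J_\mu$ and $F\ge F_\mu$.
\end{theorem}

\begin{proof}
Put $x_i=\|v_i^\top\Theta_P\|_2$, $y_i=\|v_i^\top\Theta_\eta\|_2$ and $\ell_i=\alpha\lambda_i(x_i^2+\varepsilon^2y_i^2)$. Then $J=\sum_{i\ge2}\ell_i$ and $F=\sum_{i\ge1}x_i^2$.

(Part 1: A motion that the controller cannot see) We show that
\begin{equation}
\label{eq:key}
x_i(x_i+y_i)\ge\frac1{2k\lambda_i},\qquad i\ge2 .
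\end{equation}
Fix $\sigma>0$ and let $z$ solve
\[
T\ddot z+\sigma\dot z+K\LB z=0,\qquad z(0)=v_i,\quad\dot z(0)=0 .
\]
The energy $\frac12\dot z^\top K^{-1}T\dot z+\frac12z^\top\LB z$ starts at $\lambda_i/2$ and has derivative $-\sigma\dot z^\top K^{-1}\dot z$. Hence $\|\dot z\|_2^2\le k\lambda_i/(2\sigma)$, and $(z,\dot z)$ converges exponentially to some $(z_\infty\mathbf 1,0)$. The reversed motion $\phi(t)=z(-t)-z_\infty\mathbf 1$, $t\le0$, satisfies
\[
T\ddot\phi+\dot\phi+K\LB\phi=(1+\sigma)\dot\phi,\qquad v_i^\top\phi(0)=1 .
\]
Take a smooth $\psi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $t_0>1$ put $\tilde\phi(t)=\psi(t+t_0)\phi(t)$, and apply the inputs
\begin{equation}
\label{eq:hidden}
\tilde P=T\ddot{\tilde\phi}+\dot{\tilde\phi}+K\LB\tilde\phi,\qquad\tilde\eta=-\dot{\tilde\phi}
\end{equation}
on $[-t_0,0]$. Whatever the controller, the closed-loop solution is $\theta=\tilde\phi$, $\hat\omega=0$, $u=0$. The Cauchy--Schwarz inequality therefore gives
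\begin{equation}
\label{eq:cs}
1=v_i^\top\theta(0)\le x_i\|\tilde P\|_2+y_i\|\tilde\eta\|_2 .
\end{equation}
As $t_0\to\infty$, the two norms tend to $(1+\sigma)\|\dot z\|_2$ and $\|\dot z\|_2$. Thus
\[
1\le\big((1+\sigma)x_i+y_i\big)^2\frac{k\lambda_i}{2\sigma}.
\]
Letting $\sigma\to\infty$ rules out $x_i=0$. The choice $\sigma=(x_i+y_i)/x_i$ then gives \eqref{eq:key}.

(Part 2: The product) Since $(x_i+y_i)^2\le p\,(x_i^2+\varepsilon^2y_i^2)$, squaring \eqref{eq:key} yields
\begin{equation}
\label{eq:modalproduct}
\ell_i\,x_i^2\ge\frac{\alpha}{4pk^2\lambda_i}.
\end{equation}
Now \eqref{eq:product} follows from $JF\ge(\sum_{i\ge2}\sqrt{\ell_i}\,x_i)^2$.

(Part 3: The frontier) Let $w_i=\alpha\varepsilon^2\lambda_i$. By \eqref{eq:kappa} we have $\alpha\lambda_i+\mu=w_i(\kappa_i^2+2\kappa_i)$, so
\[
\ell_i+\mu x_i^2=2w_i\kappa_i\,x_i(x_i+y_i)+w_i(y_i-\kappa_ix_i)^2 .
\]
By \eqref{eq:key} this is at least $\alpha\varepsilon^2\kappa_i/k$, with equality when
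\begin{equation}
\label{eq:ideal}
x_i^2=\frac1{2k\lambda_i(1+\kappa_i)},\qquad y_i=\kappa_ix_i .
\end{equation}
The values \eqref{eq:ideal} produce the summands of $J_\mu$ and $F_\mu$. Therefore, for all $\mu\ge0$,
\begin{equation}
\label{eq:value}
J+\mu F\ge J_\mu+\mu F_\mu=\frac{\alpha\varepsilon^2}{k}\sum_{i=2}^n\kappa_i .
\end{equation}
If $F\ge F_0$, take $\mu=0$. Otherwise, note that $F>0$ and that $F_\mu$ decreases continuously to zero. We can thus choose $\mu$ with $F_\mu=F$, and \eqref{eq:value} gives $J\ge J_\mu$.
\end{proof}

\begin{rem}
At $\mu=0$, \eqref{eq:kappa} is the constant $\sqrt{1+\varepsilon^{-2}}-1$. In our normalization, this is the droop gain that minimizes frequency variance in \cite{Jiang2021}. For $\mu>0$ the gain depends on the mode and diverges as $\lambda\to0$.
\end{rem}

\subsection{The role of the communication layer}
The values \eqref{eq:ideal} are those of a static gain $\kappa_i$ acting on mode $i$. For small $q$, DAPI acts on $\mathbf 1^\perp$ approximately as the inverse of $\LC$. This suggests the communication matrix
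\begin{equation}
\label{eq:Lmu}
\Lmu:=\sum_{i=2}^n\frac{v_iv_i^\top}{\kappa_i}.
\end{equation}
For $\mu>0$, its eigenvalues on slow modes are close to $\varepsilon\sqrt{\alpha\lambda_i/\mu}$. To be usable in \eqref{eq:dapi}, the matrix must also have the sign pattern of a Laplacian.

\begin{proposition}
\label{prop:laplacian}
For every $\mu\ge0$, $\Lmu$ is the Laplacian of a connected graph with positive weights, and $\|\Lmu\|\le(\sqrt p-1)^{-1}$.
\end{proposition}

\begin{proof}
The norm bound follows from $\kappa_i\ge\sqrt p-1$. For $\mu=0$, $\Lmu$ is a positive multiple of $I-\mathbf{11}^\top/n$.

For $\mu>0$, the function $h=1/\kappa_\mu$ is positive on $(0,\infty)$ and extends analytically to $\mathbb C\setminus(-\infty,0]$. If $\operatorname{Im}\lambda>0$, then $p+\mu/(\alpha\varepsilon^2\lambda)$ and its principal square root lie in the lower half-plane, so $\operatorname{Im}h(\lambda)>0$. A function with these properties is a complete Bernstein function, and has the form
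\[
h(\lambda)=h_0+h_1\lambda+\int_{(0,\infty)}\frac{\lambda}{\lambda+t}\,\pi(dt)
\]
with $h_0,h_1\ge0$ and a positive measure $\pi$ \cite[Theorem 6.2]{SSV2012}. Here $h_0=h_1=0$, since $h(0+)=0$ and $h$ is bounded on $(0,\infty)$. Hence
\[
\Lmu=\int_{(0,\infty)}\big(I-t(\LB+tI)^{-1}\big)\,\pi(dt).
\]
The integrand has zero row sums. Its off-diagonal entries are negative, because $\LB+tI$ is an irreducible nonsingular M-matrix and so has a positive inverse.
\end{proof}

\subsection{The role of link density}
The graph of $\Lmu$ is complete, so we would like to replace it by a sparse approximation. The following lemma controls the effect of such a replacement without assuming that any matrices commute.

\begin{lemma}
\label{lem:pert}
Let $S$ be real skew-symmetric, and let $R,R_0\succeq0$ satisfy $(1-\rho)R_0\preceq R\preceq(1+\rho)R_0$ with $0\le\rho<1$. Suppose that $S-R$ and $S-R_0$ are Hurwitz. For a real matrix $B$, put $G(s)=B^\top(sI-S+R)^{-1}B$, and define $G_0$ likewise from $R_0$. Then, at every point $s$ of the imaginary axis,
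\[
\|G(s)-G_0(s)\|_\Fr\le\frac{\rho}{1-\rho}\|G_0(s)\|_\Fr .
\]
\end{lemma}

\begin{proof}
Write $R-R_0=R_0^{1/2}\Delta R_0^{1/2}$ with $\|\Delta\|\le\rho$. The matrix $Y=(sI-S+R_0)^{-1}$ satisfies
\[
Y+Y^*=2YR_0Y^*=2Y^*R_0Y .
\]
Put $H=R_0^{1/2}YR_0^{1/2}$, $U=B^\top YR_0^{1/2}$ and $V=R_0^{1/2}YB$. Then $H+H^*=2H^*H$, which implies $\|H\|\le1$. Also $UU^*=V^*V=(G_0+G_0^*)/2$. The matrix inversion lemma gives
\[
G-G_0=-U\Delta(I+H\Delta)^{-1}V .
\]
The factor between $U$ and $V$ has norm at most $\rho/(1-\rho)$. The claim follows from H\"older's inequality for Schatten norms, in the form $\|UXV\|_\Fr\le\|X\|\,\|UU^*\|_\Fr^{1/2}\|V^*V\|_\Fr^{1/2}$.
\end{proof}

We can now specify the design. Given $\mu\ge0$, an accuracy $\delta\in(0,1]$ and a bound $\Lambda\ge\max\{\lambda_n,1/(\tau k)\}$, set
\begin{equation}
\label{eq:tuning}
\begin{aligned}
q&=\frac{\delta}{k\Lambda(1+\kappa_\mu(\Lambda))}, &\chi&=\frac{\tau k\Lambda}{\delta},\\
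\beta&=\frac{\delta}{2p(1+3\varepsilon^2\chi)}, &\rho&=1-(1+\beta)^{-1/2}.
\end{aligned}
\end{equation}
Note that $\rho$ depends only on $\delta$, $\varepsilon$ and $\tau k\Lambda$.

\begin{theorem}[Sparse DAPI approaches the frontier]
\label{thm:upper}
Let Assumptions~\ref{as:lines} and~\ref{as:gen} hold, and let $q$ and $\rho$ be given by \eqref{eq:tuning}. If
\begin{equation}
\label{eq:approx}
(1-\rho)\Lmu\preceq\LC\preceq(1+\rho)\Lmu,
\end{equation}
then the DAPI controller \eqref{eq:dapi} satisfies
\[
J\le(1+2\delta)J_\mu,\qquad F\le(1+3\delta)F_\mu .
\]
There is a communication graph satisfying \eqref{eq:approx} with at most $9n/\rho^2$ links. The link weights at each of its nodes sum to at most $2/(\sqrt p-1)$.
\end{theorem}

\begin{proof}
The closed loop splits into the network average and the dynamics on $\mathbf 1^\perp$. The average does not contribute to $J$. Its transfer function from $P$ to $\theta$ is $q/(q\tau s^2+qs+1)$, so $F=q/2+F^\perp$, where $F^\perp$ is the contribution of $\mathbf 1^\perp$.

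The function $\lambda(1+\kappa_\mu(\lambda))$ is increasing, while $\kappa_\mu$ is nonincreasing. Since $\chi\ge1$, \eqref{eq:tuning} gives, for $i\ge2$,
\begin{equation}
\label{eq:qbounds}
kq\lambda_i(1+\kappa_i)\le\delta,\qquad 1\le\tau/q\le\chi(1+\kappa_i).
\end{equation}
In particular, $q/2\le\delta F_\mu$.

(Part 1: The layer $\Lmu$) Suppose $\LC v_i=c_iv_i$ for all $i$. The transfer functions from $P$ and $\eta$ to $\theta$ in mode $i\ge2$ have numerators $qs+c_i$ and $-1$, and common denominator $(qs+c_i)(\tau s^2+s+k\lambda_i)+s$. The standard formula for third-order $\mathcal H_2$ norms gives, as in \cite{Flamme2017},
\begin{equation}
\label{eq:modal}
x_i^2=\frac{\varphi_i}{2k\lambda_i(1+\varphi_i)},\qquad
y_i^2=\frac1{2k\lambda_ic_i(1+\varphi_i)},
\end{equation}
where $\varphi_i=c_i+kq^2\lambda_i/(q+\tau c_i)$. For $c_i=1/\kappa_i$, \eqref{eq:qbounds} implies $c_i\le\varphi_i\le c_i+kq\lambda_i\le(1+\delta)c_i$. Let $\bar J$ and $\bar F^\perp$ denote the metrics for $\LC=\Lmu$. Comparison with \eqref{eq:ideal} shows that
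\begin{equation}
\label{eq:dense}
\bar J\le(1+\delta)J_\mu,\qquad\bar F^\perp\le(1+\delta)F_\mu .
\end{equation}

(Part 2: Frequency error) In Parts 2 and 3 all signals are projected onto $\mathbf 1^\perp$. Let $L$, $C$ and $C_0$ be the restrictions of $k\LB$, $\LC$ and $\Lmu$ to this subspace. They are positive definite. In the coordinates $(L^{1/2}\theta,\sqrt\tau\omega,\sqrt q\Omega)$ the system matrix is $S-R$, with $R=\diag\{0,I/\tau,C/q\}$ and
\[
S=\frac1{\sqrt\tau}\begin{bmatrix}0&L^{1/2}&0\\-L^{1/2}&0&I/\sqrt q\\0&-I/\sqrt q&0\end{bmatrix}.
\]
It is Hurwitz by LaSalle's principle, since $\omega\equiv\Omega\equiv0$ forces $L\theta=0$. Define $R_0$ in the same way from $C_0$. By \eqref{eq:approx}, Lemma~\ref{lem:pert} applies.

For $B=[0\;\;I/\sqrt\tau\;\;0]^\top$, $G$ is the transfer function from $P$ to $\omega$, so $F^\perp=\|G/s\|_2^2$. The lemma holds at each frequency, and hence $F^\perp\le(1-\rho)^{-2}\bar F^\perp=(1+\beta)\bar F^\perp$. As $\beta\le\delta/2$,
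\[
F\le\delta F_\mu+(1+\delta/2)(1+\delta)F_\mu\le(1+3\delta)F_\mu .
\]

(Part 3: Losses) The output defining $J$ is not of the form required by the lemma, so we first rewrite $J$. In steady state, the expectations of $(\theta+q\Omega)^\top C^{-1}(\theta+q\Omega)$ and $\tau\theta^\top\omega+|\theta|^2/2$ are constant. Since $\frac{d}{dt}(\theta+q\Omega)=-C\Omega-\eta$, It\^o's formula gives
\begin{align*}
\E\{\theta^\top\Omega\}+q\E|\Omega|^2&=\tfrac12\varepsilon^2\tr C^{-1},\\
\tau\E|\omega|^2+\E\{\theta^\top\Omega\}&=\E\{\theta^\top L\theta\}.
\end{align*}
Consequently,
\begin{equation}
\label{eq:identity}
\frac k\alpha J=\frac{\varepsilon^2}2\tr C^{-1}+\big(\tau\E|\omega|^2-q\E|\Omega|^2\big).
\end{equation}
Because $C^{-1}\preceq(1+\beta)C_0^{-1}$, replacing $C_0$ by $C$ increases the first term by at most $\beta\varepsilon^2\sum_i\kappa_i$.

For the second term, let $B$ be the isometric embedding of the last two blocks of the state. With $\Sigma=\diag\{I/\sqrt\tau,\varepsilon I/\sqrt q\}$, the term equals the $\mathcal H_2$ inner product $\langle G\Sigma,\diag\{I,-I\}G\Sigma\rangle$. By Lemma~\ref{lem:pert}, it changes by at most
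\[
\|\Sigma\|^2\|G-G_0\|_2(\|G\|_2+\|G_0\|_2)\le\beta\|\Sigma\|^2\|G_0\|_2^2 .
\]
The system $G_0$ decouples into modes. If $X$ is the $3\times3$ controllability Gramian of mode $i$, the trace of its Lyapunov equation reads $X_{22}/\tau+X_{33}/(q\kappa_i)=1$. The mode contributes $X_{22}+X_{33}$ to $\|G_0\|_2^2$, so $\|G_0\|_2^2\le\sum_i(\tau+q\kappa_i)$. Using \eqref{eq:qbounds} and $\chi\ge1$, we obtain
\begin{align*}
\frac k\alpha(J-\bar J)&\le\beta\sum_{i=2}^n\Big[\varepsilon^2\kappa_i+\Big(\frac1\tau+\frac{\varepsilon^2}q\Big)(\tau+q\kappa_i)\Big]\\
&\le\beta(1+3\varepsilon^2\chi)\sum_{i=2}^n(1+\kappa_i).
\end{align*}
Finally, $(1+\kappa_i)^2\le p(1+\varepsilon^2\kappa_i^2)$ gives $\frac\alpha k\sum_i(1+\kappa_i)\le2pJ_\mu$. Thus $J-\bar J\le\delta J_\mu$, and \eqref{eq:dense} gives the bound on $J$.

(Part 4: Sparsity) By \cite[Theorem 1.1]{BSS2012}, after rescaling, every weighted graph Laplacian $\mathcal L$ on $n$ nodes and every $a\in(0,1)$ admit a reweighted subgraph with at most $\lceil(n-1)/a^2\rceil$ edges whose Laplacian lies between $(1-a)^2\mathcal L$ and $(1+a)^2\mathcal L$. By Proposition~\ref{prop:laplacian} we may apply this to $\Lmu$, and we take $a=\rho/3$. The diagonal entries of the resulting $\LC$ are at most $2\|\Lmu\|$.
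\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together answer our question.

\begin{corollary}[Pareto optimality of DAPI]
\label{cor:pareto}
Under Assumptions~\ref{as:lines} and~\ref{as:gen}, the curve $\{(J_\mu,F_\mu):\mu\ge0\}$ is the Pareto frontier of the closure of the set of achievable finite pairs. For every controller and every $\delta\in(0,1]$, there is a DAPI controller whose losses and frequency error are both at most $1+3\delta$ times as large. Its average number of links per node is bounded in terms of $\delta$, $\varepsilon$ and $\max\{1,\tau k\lambda_n\}$ alone.
\end{corollary}

\begin{rem}
The lower bound does not require equal load sharing, while DAPI provides it. Load sharing therefore does not move the frontier. Also, the constant in \eqref{eq:product} is sharp: on a uniformly weighted complete graph, $J_\mu F_\mu$ equals the right-hand side when $\mu$ is chosen so that $\kappa_i=\varepsilon^{-2}$.
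\end{rem}

\section{Limitations to the Scalability of Secondary Control}
\label{sec:scalability}
We now let the network grow, keeping $\tau$, $k$, $\alpha$ and $\varepsilon$ fixed. Assumptions~\ref{as:lines} and~\ref{as:gen} hold throughout this section. We call a family of controllers \emph{scalable} if both $J/n$ and $F/n$ stay bounded.

\subsection{Scaling of the optimal performance with network size}
A single spectral average determines the best possible scaling:
\[
\zeta:=\frac1n\sum_{i=2}^n\lambda_i^{-1/2}.
\]

\begin{proposition}[Criterion for scalability]
\label{prop:scaling}
Consider a family of networks with a common bound $\Lambda$ as in \eqref{eq:tuning}. For fixed $\mu>0$ and $\delta$, the DAPI controllers of Theorem~\ref{thm:upper} satisfy $J/n\sim\zeta$ and $F/n\sim\zeta$. No family of controllers has $(J+F)/n$ of smaller order. Hence scalable controllers exist if and only if $\zeta$ is bounded. In that case, $\mu>0$ and $\delta$ can be fixed so that the losses are also below those of CAPI on every network in the family.
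\end{proposition}

\begin{proof}
CAPI does not act on the modes $i\ge2$. It therefore has $x_i^2=1/(2k\lambda_i)$, $y_i=0$ and $J^{\mathrm{CAPI}}=\alpha(n-1)/(2k)$. Inserting $\kappa_i\le\sqrt p-1+\sqrt{\mu/(\alpha\varepsilon^2\lambda_i)}$ in \eqref{eq:value} gives
\[
J_\mu+\mu F_\mu\le2\varepsilon^2(\sqrt p-1)J^{\mathrm{CAPI}}+\frac{\varepsilon\sqrt{\alpha\mu}}{k}\,n\zeta .
\]
Since $n-1\le\sqrt\Lambda\,n\zeta$, both metrics are $O(n\zeta)$. The matching lower bounds follow from \eqref{eq:product}. For the last claim, note that $2\varepsilon^2(\sqrt p-1)<1$ and $n\le2(n-1)$, and take $\mu$ and $\delta$ small.
\end{proof}

As an example, take the torus $\mathbb Z_N^d$ with $n=N^d$ nodes and line susceptances $b$. Its nonzero eigenvalues are $\lambda(\xi)=4b\sum_{l=1}^d\sin^2(\xi_l/2)\sim|\xi|^2$, where $\xi$ ranges over
\[
\Xi_N:=\big(\tfrac{2\pi}N\mathbb Z^d\cap(-\pi,\pi]^d\big)\setminus\{0\}.
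\]
Thus $\zeta\sim\log n$ for $d=1$ and $\zeta\sim1$ for $d=2$. Table~\ref{tab:scaling} compares the resulting scalings with those of the two controllers in \cite{Flamme2017}, which follow from the proof above and from \eqref{eq:modal}. Both of these controllers pay the full Kirchhoff sum, DAPI in losses and CAPI in frequency error.

\begin{table}[t]
\caption{Per-node performance on tori, up to constant factors.}
\label{tab:scaling}
\centering
\begin{tabular}{l|cc|cc}
 &\multicolumn{2}{c|}{$d=1$}&\multicolumn{2}{c}{$d=2$}\\
Controller (fixed tuning)&$J/n$&$F/n$&$J/n$&$F/n$\\\hline
CAPI&$1$&$n$&$1$&$\log n$\\
DAPI with $\LC=\gamma\LB$&$n$&$1$&$\log n$&$1$\\
DAPI of Theorem~\ref{thm:upper}, $\mu>0$&$\log n$&$\log n$&$1$&$1$
\end{tabular}
\end{table}

\subsection{Spatially invariant local controllers}
The graph in Theorem~\ref{thm:upper} is sparse, but its links may be long. One may hope to replace them by richer dynamics at the nodes. Following the spatially invariant framework of \cite{Bamieh2012,Tegling2019}, consider controllers on $\mathbb Z_N^d$ of the form
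\begin{equation}
\label{eq:local}
\begin{aligned}
\dot z_i&=\textstyle\sum_{|l|\le r}(A_lz_{i+l}+B_l\hat\omega_{i+l}),\\
u_i&=\textstyle\sum_{|l|\le r}(C_lz_{i+l}+E_l\hat\omega_{i+l}),
\end{aligned}
\end{equation}
with $z_i\in\mathbb R^m$ and real gains that do not depend on $i$. We impose no symmetry or sign conditions, and hidden marginally stable modes are allowed.

\begin{theorem}[The cost of locality]
\label{thm:local}
Fix the order $m$ and the range $r$ in \eqref{eq:local}.

(a) If the gains do not depend on $N$, then there is a $c>0$ such that, for all large $N$,
\[
\frac{J+F}n\ge\begin{cases}c\,n&\text{if }d=1,\\c\log n&\text{if }d=2.\end{cases}
\]

(b) If the gains depend on $N$ in any way, then $(J+F)/n\to\infty$ for $d=2$. For $d=1$, $(J+F)/n\ge c\,n^{a}$ for all large $N$, where $c>0$ and where $a>0$ depends only on $m$ and $r$.
\end{theorem}

\begin{proof}
It suffices to consider a sequence $N\to\infty$ along which $J+F<\infty$. The spatial Fourier transform turns $\Theta_P,\Theta_\eta$ into scalar transfer functions $\hat\Theta_P(s,\xi),\hat\Theta_\eta(s,\xi)$. Put
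\[
e(\xi)=(1+\alpha\lambda(\xi))\|\hat\Theta_P\|_2^2+\alpha\varepsilon^2\lambda(\xi)\|\hat\Theta_\eta\|_2^2 ,
\]
so that $J+F\ge\sum_{\xi\in\Xi_N}e(\xi)$. The impulse responses at $\xi$ and $-\xi$ are complex conjugates. Hence $e$ is even, and it equals $\ell_i+x_i^2$ for a real eigenvector with spatial frequencies $\pm\xi$. By \eqref{eq:modalproduct}, there is a $c_0>0$, independent of the controller, with
\begin{equation}
\label{eq:elower}
e(\xi)\ge c_0/|\xi|,\qquad\xi\in\Xi_N .
\end{equation}
We show that $e$ is rational, and that a rational function cannot follow this bound closely.

(Part 1: Rationality) Each of $\hat\Theta_P,\hat\Theta_\eta$ is a ratio of polynomials in $s$ and the variables $\exp(\mathbf j\xi_l)$. It is strictly proper in $s$, and its degrees are bounded in terms of $m$ and $r$. The leading coefficient in $s$ of the denominator is a monomial, and the same then holds for each of its factors.

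Disregard a transfer function that is identically zero. In the others, cancel common factors, so that the resultant in $s$ of numerator and denominator is a nonzero trigonometric polynomial in $\xi$. Where it does not vanish there is no further cancellation, and a finite norm forces the denominator to be Hurwitz. The squared norm is then given by Cramer's rule, applied to the Lyapunov equation of the companion realization.

Combine these expressions, and multiply numerator and denominator by the squared moduli of the resultants. This gives real trigonometric polynomials $f,g$, of degree bounded in terms of $m$ and $r$, with the following property. At each $\xi\in\Xi_N$, $g(\xi)$ is nonzero exactly when the resultants are, and then
\[
e(\xi)=f(\xi)/g(\xi).
\]
A nonzero trigonometric polynomial of bounded degree vanishes at only $O(N^{d-1})$ points of $\Xi_N$. In particular, $g\not\equiv0$ for large $N$.

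(Part 2: Parity) Suppose that real trigonometric polynomials $f$ and $g\not\equiv0$ satisfy
\begin{equation}
\label{eq:hyp}
f(\xi)/g(\xi)\ge c_0/|\xi|
\end{equation}
at all nonzero $\xi\in(-\pi,\pi)^d$ with $g(\xi)\ne0$. Let $f_0,g_0$ be their lowest-order homogeneous Taylor terms at the origin, and choose a unit vector $w$ with $f_0(w)g_0(w)\neq0$. For some integer $j$,
\[
\frac{f(tw)}{g(tw)}=t^{-j}\Big(\frac{f_0(w)}{g_0(w)}+O(t)\Big),\qquad t\to0 .
\]
By \eqref{eq:hyp}, $j\ge1$. Positivity for both signs of $t$ forces $j$ to be even, so $j\ge2$. The expansion is uniform over unit vectors near $w$. Therefore
\begin{equation}
\label{eq:cone}
g(\xi)\ne0,\qquad f(\xi)/g(\xi)\ge c_1|\xi|^{-2},\qquad\xi\in\Gamma,
\end{equation}
where $c_1>0$ and $\Gamma$ is the intersection of an open cone with a small ball around its vertex $0$.

(Part 3: Fixed gains) Here $f$ and $g$ do not depend on $N$. The union of the grids is dense, so \eqref{eq:elower} implies \eqref{eq:hyp}. The sum of $|\xi|^{-2}$ over $\Gamma\cap\Xi_N$ has order $N^2$ for $d=1$ and $N^2\log N$ for $d=2$. This proves (a).

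(Part 4: Varying gains, $d=2$) Suppose that $(J+F)/n\le M$ along a subsequence. Normalize the joint coefficient vector of the pair $(f_N,g_N)$ from Part 1 to unit length, and pass to a limit $(f,g)\ne(0,0)$.

If $g\equiv0$, then $|f_N|$ stays away from zero on some open set while $g_N\to0$ uniformly. All but $O(N)$ grid points in that set have $e=|f_N|/|g_N|$, so $(J+F)/n\to\infty$, a contradiction.

Hence $g\not\equiv0$, and $f_N/g_N\to f/g$ uniformly on compact subsets of $\{g\ne0\}$. The limit satisfies \eqref{eq:hyp}, and thus \eqref{eq:cone}. Convergence of Riemann sums bounds the integral of $f/g$ over each closed annular sector in $\Gamma$ by $4\pi^2M$. This contradicts $\int_\Gamma|\xi|^{-2}d\xi=\infty$.

(Part 5: Varying gains, $d=1$) Average $f/g$ over $\pm\xi$, using the common denominator $2g(\xi)g(-\xi)$. This expresses $e$ as a ratio of polynomials in $X=\sin^2(\xi/2)$, valid at all grid points where the denominator is nonzero. The two polynomials have at most $D=D(m,r)$ zeros in total. The moduli of these zeros cut $[N^{-2},1]$ into at most $D+1$ intervals. One of them, $[X_0,X_1]$, has $X_1/X_0\ge N^{2/(D+1)}$.

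On $[2X_0,X_1/2]$, each linear factor $|X-z|$ is within a factor $2$ of $X$ if $|z|\le X_0$, and of $|z|$ if $|z|\ge X_1$. At the grid points in this interval, $\sqrt X\,e$ is therefore within a factor $2^D$ of $AX^{j+1/2}$, for some $A>0$ and some integer $j$ with $|j|\le D$.

For large $N$ the interval contains the blocks $[Y,100Y]$ with $Y=2X_0$ and $Y=X_1/200$. Consecutive grid values of $\sqrt X$ differ by at most $\pi/N$, so each block contains at least $N\sqrt Y\ge1$ grid points. On both blocks, $\sqrt X\,e\ge c_0/\pi$ by \eqref{eq:elower}. Since $|j+1/2|\ge1/2$, on one of them
\[
\sqrt X\,e\ge c_2(X_1/X_0)^{1/2}\ge c_2N^{1/(D+1)},
\]
where $c_2>0$ depends only on $c_0$ and $D$. Summing $e$ over that block gives $J+F\ge\frac{c_2}{10}N^{1+1/(D+1)}$.
\end{proof}

With fixed gains, additional states and wider neighborhoods thus cannot remove the scaling found in \cite{Flamme2017} from both metrics at once. The theorem does not cover local controllers whose gains vary from node to node.

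\section{Conclusions}
\label{sec:conclusions}
We have determined how much resistive loss must be accepted for a given quality of frequency restoration when only noisy frequency measurements are available. For the linearized model with uniform line ratios and identical generators, the frontier is explicit and DAPI comes arbitrarily close to all of it. Its unfavorable scaling in earlier studies is largely a consequence of copying the physical topology into the communication layer. A sparse approximation of $\Lmu$ reduces the growth on rings from $n$ to $\log n$, and removes it on two-dimensional tori.

Three restrictions suggest further work. The communication graph is computed offline from $\LB$, and we have not optimized its number of links or bounded their lengths. The lower bound allows heterogeneous generators, but the matching design does not. Finally, neither metric charges for control effort or for the frequency fluctuations caused by $\eta$. Including these would limit how small $q$, and hence $\delta$, can be taken.

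\appendix
\subsection{Nonlinear and time-varying controllers}
Theorem~\ref{thm:lower} extends beyond linear controllers if $F$ is defined through the mean response to small load changes. The argument is of Cram\'er--Rao type, as in fluctuation-response inequalities \cite{Dechant2020}.

Write $P=\dot W_1$ and $\eta=\varepsilon\dot W_2$ with independent standard Brownian motions, and start the plant from rest at time $0$. Let the controller be any causal map from the integrated measurement $\theta+\varepsilon W_2$ to a locally integrable input $u$. Assume that the closed loop has a unique solution for each continuous noise path, that this solution depends measurably on the path, and that $\E|\theta(t)|^2<\infty$ for all $t$.

Add deterministic signals $a\tilde P$ and $a\tilde\eta$ in $L^2(0,t)$ to the noises. By the Cameron--Martin formula, $\E\theta(t)$ is differentiable at $a=0$, with derivative
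\[
\E\Big\{\theta(t)\int_0^t\big(\tilde P^\top dW_1+\varepsilon^{-1}\tilde\eta^\top dW_2\big)\Big\}.
\]
This is a bounded linear map of $(\tilde P,\tilde\eta)$, so it has square-integrable kernels $\Theta_P(t,\cdot)$ and $\Theta_\eta(t,\cdot)$. Define
\[
J=\limsup_{t\to\infty}\E\{\theta^\top\mathcal L_G\theta\},\quad
F=\limsup_{t\to\infty}\|\Theta_P(t,\cdot)\|_2^2 .
\]
For linear time-invariant controllers these are the metrics of Section~\ref{sec:setup}.

\begin{proposition}
With these definitions, Theorem~\ref{thm:lower} holds for all such controllers.
\end{proposition}

\begin{proof}
Put $x_i(t)=\|v_i^\top\Theta_P(t,\cdot)\|_2$ and $y_i(t)=\|v_i^\top\Theta_\eta(t,\cdot)\|_2$. The kernels $\Theta_P$ and $\varepsilon\Theta_\eta$ represent the orthogonal projection of $\theta(t)$ onto the space of Wiener integrals. Bessel's inequality therefore gives
\[
\E(v_i^\top\theta(t))^2\ge x_i(t)^2+\varepsilon^2y_i(t)^2 .
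\]
As $J<\infty$, there is a sequence $t_0\to\infty$ along which $x_i(t_0)$ and $y_i(t_0)$ converge to finite limits $x_i,y_i$ for all $i\ge2$. These limits satisfy $J\ge\sum_{i\ge2}\ell_i$ and $F\ge\sum_{i\ge2}x_i^2$.

Shift the inputs \eqref{eq:hidden} to $[0,t_0]$ and scale them by $a$. On every noise path they leave the measurement, and hence $u$, unchanged, and they add exactly $a$ to $v_i^\top\theta(t_0)$. Thus \eqref{eq:cs} holds with $x_i(t_0)$ and $y_i(t_0)$. Passing to the limit gives \eqref{eq:key}, and the rest of the proof is unchanged.
\end{proof}

\end{document}
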